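\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tail}{\overline{\Phi}}
\DeclareMathOperator{\kl}{kl}

\title{Who Pays for Exploration When Bandit Algorithms\\Are A/B Tested on Shared Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider A/B tests in which two bandit algorithms serve different users but learn from one pool of data. Li, Wang, and Wang asked when the expected outcome of such a test favors the algorithm that is better on its own. We answer this question for any number of arms and a class of policies that includes Thompson sampling, UCB, and KL-UCB. Each policy demands a certain multiple of $\ln T$ samples from each suboptimal arm. In the absence of forced exploration, the policy with the larger demand pays for all of these samples, and its opponent pulls the arm $O(1)$ times in expectation. This gives an explicit criterion for the sign of the test. The sign can be wrong even when both policies have logarithmic regret, but then the winner is worse by a factor of at most $2$, which is tight.

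We also resolve the most natural case of equal demands. For Gaussian rewards, Thompson sampling and UCB each attain the Lai--Robbins bound alone. When they share data, UCB still incurs this regret, while Thompson sampling pulls an arm with gap $\Delta$ only $(\nu(\Delta)+o(1))\sqrt{(\ln T)/\pi}$ times in expectation, where $\nu$ is Siegmund's overshoot function.
\end{abstract}

\section{Introduction}

A platform that is thinking of replacing its recommendation algorithm usually runs an A/B test. It divides its users between the old algorithm and the new one and compares the rewards. Often both algorithms continue to train on the platform's entire log. When one of them recommends a doubtful item in order to learn about it, that algorithm is charged for the recommendation, but both receive the lesson. Brennan et al.~\cite{Brennan} call the resulting error \emph{symbiosis bias}.

For the decision to launch, what matters is whether this bias changes the winner. Li, Wang, and Wang~\cite{LWW} posed this question for stochastic multi-armed bandits: when does the expected outcome of a test on shared data have the same sign as the difference between the algorithms run in isolation? Working with greedy, $\epsilon$-greedy, and upper confidence bound (UCB) rules, they found that the answer depends on the level of exploration. A greedy algorithm can win undeservedly, while in many other cases the sign survives. To our knowledge, the question has remained open for general pairs of standard algorithms with logarithmic regret, and in particular for Thompson sampling. Such algorithms differ only in their constants, so an answer requires knowing exactly how the cost of exploration is divided.

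We determine this division using an idea of Jung, Kannan, and Lutz~\cite{JKL}. They showed that a good learner must collect logarithmically many samples of every arm, and that an observer can use those samples to achieve constant regret. Their observer works in doubling epochs and tops up any arm whose sample count is too low. A shortfall costs only logarithmically many pulls, so it need not be very improbable. In their setting the learner ignores the observer, and the observer is designed to free ride. In an A/B test each algorithm reacts to the other's data and neither is designed to free ride. We show that, on each arm separately, the less demanding algorithm nevertheless behaves like their observer.

\paragraph{Our results:}
Call $c_i$ a policy's \emph{demand} for a suboptimal arm $i$ if the policy is satisfied once about $c_i\ln t$ samples of that arm are available. All results concern expected regret on a fixed bandit as the horizon $T$ grows.
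\begin{itemize}
\item For any number of arms and policies, the pooled sample count of an arm is governed by the largest demand for it. Every policy with a smaller demand pulls that arm $O(1)$ times. Forced exploration, as in $\epsilon$-greedy, is deducted from the bill of the most demanding policy (Theorem~\ref{thm:main}).
\item This yields an explicit criterion for the sign of a test (Corollary~\ref{cor:sign}). The sign can be wrong for two policies with logarithmic regret, with three arms in general and with two arms if there is forced exploration.
\item The winner of a test between two such policies has at most twice the regret of the loser in isolation, and the factor $2$ is tight. No such bound holds for a three-way test or for a sequence of two-way tests (Theorem~\ref{thm:two}), or when one policy underestimates the noise (Corollary~\ref{cor:gauss}).
\item Gaussian Thompson sampling and UCB with confidence level $\ln t+\gamma\ln\ln t$ have equal demands. To first order, UCB pays for all exploration if $\gamma>-1/2$, and Thompson sampling does if $\gamma<-1/2$. For the usual choice $\gamma=0$, the regret of Thompson sampling has order $\sqrt{\ln T}$, with a constant that we compute (Theorem~\ref{thm:tie}).
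\end{itemize}

\paragraph{Related work:}
The closest works are~\cite{LWW}, for the question, and~\cite{JKL}, for the method. Brennan et al.~\cite{Brennan} study experimental designs that reduce symbiosis bias, and they identify free exploration as one of its causes. Meng, Chen, and Gao~\cite{MCG} compare bandit policies by replaying samples, without making the policies share a history. Degenne, Garcelon, and Perchet~\cite{DGP} and Gur and Momeni~\cite{GM} study a single learner who receives additional observations for free. Here those observations come from another learner who pays for them and reacts to the first. Baek and Farias~\cite{BF} show that a regret-optimal central planner concentrates exploration on particular groups of users. The concentration in this paper arises without a planner.

With one player, Theorem~\ref{thm:main} reduces to familiar asymptotics for UCB and Thompson sampling~\cite{LR,GC,KKM,AG}. The tactic of first proving that the optimal arm is sampled often is due to Kaufmann, Korda, and Munos~\cite{KKM}. The failure of a lone policy that underestimates the noise is studied in depth by Fan and Glynn~\cite{FG}. The function $\nu$ and the random walk calculation behind it are classical in sequential analysis~\cite{Siegmund}.

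\section{Preliminaries}

\subsection*{Shared-Data Model}
There are $k\geq2$ arms and $m\geq1$ players. Arm $i$ has an i.i.d.\ sequence of rewards $X_{i,1},X_{i,2},\ldots$ with mean $\mu_i$, and these sequences are independent. Together they form the \emph{table}, which is drawn in advance and hidden from the players. We write $\hat\mu_{i,n}$ for the average of the first $n$ rewards of arm $i$. These rewards are sub-Gaussian with variance proxy $\sigma_i^2>0$, and $\sigma=\max_i\sigma_i$. Arm $1$ is the unique optimal arm, $\mu^*=\mu_1$, and $\Delta_i=\mu^*-\mu_i$.

In each round all players choose arms simultaneously. In order of their indices, they receive the next unused rewards of the chosen arms, and everyone observes the results. In round $t\leq k$ every player pulls arm $t$. The \emph{pooled count} $N_i(t)$ is the number of pulls of arm $i$ by all players before round $t$. The number of pulls of arm $i$ by player $p$ through round $T$ is $N_{p,i}^T$, and her \emph{regret} is $R_p^T=\sum_i\Delta_i\E[N_{p,i}^T]$. Her \emph{solo regret} $\bar R_p^T$ is the regret of the same policy when $m=1$.

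In a test between players $A$ and $B$, the expected advantage of $A$ in total reward is $R_B^T-R_A^T$. Her true advantage is $\bar R_B^T-\bar R_A^T$. Measuring the latter at horizon $2T$, so that each policy serves all the users, would not affect our conclusions.

\emph{Epoch} $j$ consists of the rounds $2^j\leq t<2^{j+1}$. Implicit constants may depend on the bandit and the policies. We write $x_+=\max\{x,0\}$, $\tail$ for the standard normal upper tail, and $\kl$ for the Bernoulli relative entropy.

\subsection*{Score Policies}
In each round $t>k$, a \emph{score policy} independently draws a score for every arm $i$. The score is distributed as a random variable $\theta_i(t,n,u)$, where $n=N_i(t)$ and $u=\hat\mu_{i,n}$. The policy also has a \emph{forcing rate} $s\geq0$. With probability $\min\{1,ks/t\}$, independently of everything else, the round is \emph{forced} and the player pulls a uniformly random arm. Otherwise she pulls an arm with the highest score. Different players use independent randomness. Unless stated otherwise, $s=0$.

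Our examples use a divergence $d_i$ for each arm, with a parameter $v_i>0$. The \emph{quadratic} divergence is $d_i(u,x)=(x-u)^2/(2v_i)$ on $\R$. If rewards lie in $[0,1]$ and $\mu^*<1$, we also allow the \emph{entropic} divergence $d_i(u,x)=\kl(u,x)/v_i$ on $[0,1]$. We call $d_i$ \emph{calibrated} if it is quadratic with $v_i\geq\sigma_i^2$ or entropic with $v_i\geq1$. We write $d_i^+(u,x)$ for $d_i(u,x)$ when $u<x$ and for $0$ otherwise.
\begin{itemize}
\item \emph{UCB} has score $\max\{x:n\,d_i(u,x)\leq f(t)\}$, where $f(t)=\max\{1,\ln t+\gamma\ln\ln t\}$ for a constant $\gamma\in\R$. Unless stated otherwise, $\gamma=0$. This covers UCB1~\cite{ACF} and KL-UCB~\cite{GC}.
\item \emph{Thompson sampling}~\cite{Thompson} draws its score from the density proportional to $e^{-n\,d_i(u,x)}$. This is $\mathcal N(u,v_i/n)$ in the quadratic case and $\mathrm{Beta}(1+nu/v_i,\,1+n(1-u)/v_i)$ in the entropic case.
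\item \emph{Greedy} has score $u$. With $s>0$ it is $\epsilon$-greedy.
\end{itemize}

The main theorem uses only the following properties. A score policy is \emph{regular} on a given bandit, with \emph{demands} $c_2,\ldots,c_k\geq0$, if it satisfies two conditions.
\begin{enumerate}
\item[(R1)] For every $\delta>0$ and all large $t$, we have $\Pr(|\theta_i(t,n,u)-u|>\delta)\leq t^{-3}$ for all $i$, all $u$, and all $n\geq\ln^2t$.
\item[(R2)] For every $i\neq1$ and $\epsilon>0$ there is a $\delta\in(0,1)$ such that, for all large $t$ and all $n,u$ with $\sqrt n\,|u-\mu_i|\leq\delta\sqrt{\ln t}$,
\begin{align*}
n\geq(c_i+\epsilon)\ln t&\implies\Pr(\theta_i(t,n,u)\geq\mu^*-\delta)\leq t^{-1-\delta},\\
n\leq(c_i-\epsilon)\ln t&\implies\Pr(\theta_i(t,n,u)>\mu^*+\delta)\geq t^{-1+\delta}.
\end{align*}
\end{enumerate}
If (R2) holds for some $\delta$, then it holds for every smaller one.

We also need to say that a policy recovers from bad early samples of the optimal arm. Let $G_i(t,n,u;x)=\Pr(\theta_i(t,n,u)>x)$, and define the following function of the table:
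\[
q_j(i,b,x)=\min\{G_i(t,n,\hat\mu_{i,n};x):1\leq n<b,\ t\text{ in epoch }j-1\},
\]
where an empty minimum is $1$. The policy is \emph{safe} if, for every $\delta>0$,
\[
\sum_j2^j\Pr\big(q_j(1,j^2,\mu^*-\delta)<j^32^{-j}\big)<\infty.
\]
Sums over epochs omit the finitely many terms that involve rounds $t\leq k$.

\subsection*{Tools from Other Sources}

\begin{lemma}[Chernoff--Hoeffding bounds; see~\cite{Hoeffding,LS}]\label{lem:ch}
For all $n\geq1$ and $x>0$, we have $\Pr(|\hat\mu_{i,n}-\mu_i|\geq x)\leq2e^{-nx^2/(2\sigma^2)}$. If $d_i$ is calibrated, then $\Pr(n\,d_i^+(\hat\mu_{i,n},\mu_i)\geq x)\leq e^{-x}$.
\end{lemma}

\begin{lemma}[Spitzer's identity~\cite{Spitzer}, applied to the exponential function]\label{lem:spitzer}
Let $Y_0=0,Y_1,Y_2,\ldots$ be a random walk with i.i.d.\ steps and $\E[e^{Y_1}]\leq1$. For $0\leq x<1$,
\[
\sum_{n\geq0}x^n\,\E\Big[\max_{0\leq j\leq n}e^{Y_j}\Big]=\exp\bigg(\sum_{n\geq1}\frac{x^n}{n}\,\E\big[\max\{1,e^{Y_n}\}\big]\bigg).
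\]
\end{lemma}

\section{Bounds on Pooled Sample Counts}

We first check that the standard policies have the required properties. We then show that a player's demand is met no matter who else contributes to the pool, and that she almost never pulls an arm once her demand for it is met.

\begin{lemma}\label{lem:standard}
UCB (for any $\gamma$) and Thompson sampling are regular with demands $c_i=1/d_i(\mu_i,\mu^*)$, and they are safe if $d_1$ is calibrated. Greedy is regular with demands $0$.
\end{lemma}

\begin{proof}
We drop the arm index from $d$, $v$, and $\theta$. We begin with two bounds for Thompson sampling. For $y$ in the domain of $d$ and $\delta\in(0,1)$,
\begin{align}
\Pr(\theta\geq y)&\leq Cn\,e^{-n\,d(u,y)}\quad\text{if }y\geq u,\label{eq:T1}\\
\Pr(\theta>y-\delta)&\geq e^{-n\,d^+(u,y)}/(C_\delta n),\label{eq:T2}
\end{align}
and the analogue of~\eqref{eq:T1} holds for the lower tail.

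In the quadratic case,~\eqref{eq:T1} is the Gaussian tail bound. In the entropic case, take $0<h\leq1/(2n)$. On the interval $J_h=[(1-h)u,(1-h)u+h]$ we have $\kl(u,\cdot)\leq-\ln(1-h)\leq1/n$. The normalizing constant of the density therefore lies between $e^{-1/v}/(2n)$ and $1$. Since $d(u,\cdot)$ increases away from $u$, this gives~\eqref{eq:T1}. For~\eqref{eq:T2}, if $u<y-\delta/2$, integrate the density over $[y-\delta/2,y]$, noting that the normalizing constant is bounded above in both cases. If $u\geq y-\delta/2$, the probability is at least $1/2$ in the quadratic case. In the entropic case it is at least $he^{-1/v}$, by using $J_h$ with $h=\delta/(2n)$.

Both divergences satisfy $d(u,x)\geq(x-u)^2/(2v)$. This gives (R1) directly for UCB, and through~\eqref{eq:T1} for Thompson sampling.

For (R2), suppose first that $n\geq(c_i+\epsilon)\ln t$. Then $|u-\mu_i|\leq\delta/\sqrt\epsilon$. If $\delta$ is small, continuity gives $u<\mu^*-\delta$ and
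\[
d(u,\mu^*-\delta)\geq\frac{1+2\delta}{c_i+\epsilon}.
\]
For large $t$ the UCB score is then below $\mu^*-\delta$, and the bound~\eqref{eq:T1} is $O(t^{-1-2\delta}\ln t)$.

Suppose next that $n\leq(c_i-\epsilon)\ln t$. We claim that $n\,d(u,\mu^*+2\delta)\leq(1-2\delta)\ln t$ if $\delta$ is small. There is a constant $C_1$ with $d(u,x)\leq C_1(1+(u-\mu_i)^2)$ for all $u$ and all $x$ near $\mu^*$. If $n\leq(\ln t)/(4C_1)$, the left side of the claim is at most $(1/4+C_1\delta^2)\ln t$. Otherwise $|u-\mu_i|\leq2\delta\sqrt{C_1}$, and the claim follows by continuity. So for large $t$ the UCB score is at least $\mu^*+2\delta$, and~\eqref{eq:T2} with $y=\mu^*+2\delta$ gives probability $\Omega(t^{-1+2\delta}/\ln t)$. This proves (R2). For greedy, (R1) is trivial, the first part of (R2) follows from $u<\mu^*-\delta$, and the second part is vacuous.

For safety it suffices to consider small $\delta$. Let $y=\mu^*-\delta/2$, and suppose that $q_j(1,j^2,\mu^*-\delta)<j^32^{-j}$ for a large $j$. By the definition of UCB, or by~\eqref{eq:T2}, some $n<j^2$ satisfies
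\[
n\,d^+(\hat\mu_{1,n},y)\geq z:=j\ln2-C_2\ln j,
\]
where $C_2$ is a constant. This implies $n\,d^+(\hat\mu_{1,n},\mu^*)\geq z+\kappa\sqrt z$ for a constant $\kappa>0$. Indeed, for $u<y$ we have in the quadratic case
\[
\sqrt{n\,d(u,\mu^*)}\geq\sqrt{n\,d(u,y)}+(\mu^*-y)/\sqrt{2v}.
\]
In the entropic case we have $d(u,\mu^*)\geq d(u,y)+d(y,\mu^*)$ and $n\geq z/d(0,y)$. By Lemma~\ref{lem:ch}, the $j$th term in the definition of safety is at most $j^{2+C_2}e^{-\kappa\sqrt z}$, which is summable.
\end{proof}

For the rest of this section, all players are regular and at least one is safe. Player $p$ has forcing rate $s_p$ and demands $c_{p,i}$. Define
\[
S=\sum_ps_p,\qquad\lambda_i=\max\{S,c_{1,i},\ldots,c_{m,i}\}\quad(i\neq1).
\]

We use two events repeatedly. Let $\mathcal C_j(\delta)$ be the event that, throughout epochs $j-1$ and $j$, every score given to an arm $i$ with $N_i(t)\geq j^2$ is within $\delta$ of $\mu_i$. In these epochs $j^2\geq\ln^2t$ once $j\geq3$. So Lemma~\ref{lem:ch} and (R1), each applied with $\delta/2$, give
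\begin{equation}\label{eq:C}
\Pr(\mathcal C_j(\delta)^c)\leq2k\sum_{n\geq j^2}e^{-n\delta^2/(8\sigma^2)}+mk\,2^{j+1}2^{-3(j-1)}=O(4^{-j})
\end{equation}
for large $j$. Let $\mathcal T_j(\delta)$ be the event that $\sqrt n\,|\hat\mu_{i,n}-\mu_i|\leq\delta\sqrt{\ln2^{j-1}}$ for all $i$ and all $n\leq j^2$. It depends only on the table, and by Lemma~\ref{lem:ch} its failure probability is exponentially small in $j$.

The next lemma rests on a count: there can be only a few pulls of arms that have few samples.

\begin{lemma}\label{lem:count}
Fix a player, an arm $i$, a number $\delta>0$, and a level $x\geq\delta+\max_{i'\neq i}\mu_{i'}$. For $b\leq j^2$, with $q_j$ defined by that player's policy,
\[
\Pr(N_i(2^j)<b)\leq\Pr\big(q_j(i,b,x)<j^32^{-j}\big)+O(4^{-j}).
\]
\end{lemma}

\begin{proof}
Condition on a table with $q_j(i,b,x)\geq j^32^{-j}$. Call a round $t$ of epoch $j-1$ \emph{successful} if $N_i(t)\geq b$, or if the player is not forced and her score for $i$ exceeds $x$. For large $j$, each round is successful with probability at least $j^32^{-j-1}$ given the past. The number of successes thus dominates a binomial variable with mean $j^3/4$, and it exceeds $kj^2$ except with probability $e^{-j^3/32}$.

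Now suppose that $\mathcal C_j(\delta)$ holds and $N_i(2^j)<b$. In every successful round the player pulls an arm whose score exceeds $x$. That arm has pooled count below $j^2$, either because it is arm $i$ or because of $\mathcal C_j(\delta)$. She can make at most $kj^2$ such pulls. The lemma follows from~\eqref{eq:C}.
\end{proof}

\begin{lemma}\label{lem:lower}
We have $\sum_j2^j\Pr(N_1(2^j)<j^2)<\infty$. For every $i\neq1$ and $\epsilon>0$, there is an $\eta>0$ such that
\[
\Pr\big(N_i(T)<(\lambda_i-\epsilon)\ln T\big)=O(T^{-\eta}).
\]
\end{lemma}

\begin{proof}
For the first statement, apply Lemma~\ref{lem:count} to a safe player and arm $1$, with $\delta=\frac12\min_{i\neq1}\Delta_i$, $x=\mu^*-\delta$, and $b=j^2$.

For the second, counts are monotone and $\epsilon$ is arbitrary, so it suffices to consider $T=2^j$. The number of forced pulls of $i$ before round $T$ is a sum of independent Bernoulli variables with mean $S\ln T+O(1)$. A Chernoff bound therefore handles the case $\lambda_i=S$. Otherwise $\lambda_i=c_{p,i}$ for some $p$. Take $\delta$ from her condition (R2) for $\epsilon/2$, and let $b=(\lambda_i-\epsilon)\ln2^j$. For large $j$, on $\mathcal T_j(\delta)$,
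\[
q_j(i,b,\mu^*+\delta)\geq2^{-j(1-\delta)}\geq j^32^{-j}.
\]
Lemma~\ref{lem:count} now gives the bound.
\end{proof}

Call an unforced pull of arm $i\neq1$ by player $p$ in round $t>k$ an \emph{$\epsilon$-excess pull} if $N_i(t)\geq(c_{p,i}+\epsilon)\ln t$.

\begin{lemma}\label{lem:excess}
For every $\epsilon>0$, the total number of $\epsilon$-excess pulls over all rounds has finite expectation.
\end{lemma}

\begin{proof}
Fix $p$ and $i$, and take $\delta<\Delta_i/2$ satisfying (R2). Suppose that $\mathcal C_j(\delta)$ holds and $N_1(2^j)\geq j^2$. Then $p$'s score for arm $1$ is at least $\mu^*-\delta$ throughout epoch $j$. An unforced pull of $i$ requires a score at least this large, and hence requires $N_i(t)<j^2$. In particular she makes at most $j^2$ such pulls. Given a table in $\mathcal T_j(\delta)$ and a past with $(c_{p,i}+\epsilon)\ln t\leq N_i(t)<j^2$, such a score has probability at most $t^{-1-\delta}$. The expected number of her excess pulls of $i$ in a late epoch $j$ is therefore at most
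\[
2^j\Pr(\mathcal C_j(\delta)^c)+2^j\Pr(N_1(2^j)<j^2)+j^2\Pr(\mathcal T_j(\delta)^c)+2^{-j\delta}.
\]
Each of the four terms is summable.
\end{proof}

\section{Free Riding with Unequal Demands}

\subsection*{The Division of Exploration}
We can now say who pays for each arm. Several players may use the same policy, so the theorem also covers unequal traffic splits.

\begin{theorem}\label{thm:main}
Suppose that all players are regular and at least one is safe. For every suboptimal arm $i$,
\[
\sum_p\E[N_{p,i}^T]=(\lambda_i+o(1))\ln T,
\]
and every player $p$ with $c_{p,i}<\lambda_i$ satisfies
\[
\E[N_{p,i}^T]=s_p\ln T+O(1).
\]
\end{theorem}

\begin{proof}
The lower bound on the total follows from Lemma~\ref{lem:lower}. For the upper bound, fix $\epsilon>0$. Let $\tau$ be the last round in $(k,T]$ with a pull of $i$ that is neither forced nor $\epsilon$-excess, and let $\tau=k$ if there is none. At the end of round $\tau$ the pooled count is at most $(\lambda_i+\epsilon)\ln\tau+m$. Let $F(t)$ count the forced pulls of $i$ through round $t$. Then
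\[
F(T)-F(\tau)\leq S\ln(T/\tau)+2\max_{t\leq T}|F(t)-\E F(t)|+O(1).
\]
The maximum has expectation $O(\sqrt{\ln T})$ by Doob's inequality. All other pulls after round $\tau$ are excess pulls. Since $S\leq\lambda_i$, Lemma~\ref{lem:excess} bounds the expected total by $(\lambda_i+\epsilon)\ln T+O(\sqrt{\ln T})$.

Now let $c_{p,i}<\lambda_i$ and $\epsilon=(\lambda_i-c_{p,i})/3$. In expectation, $p$ makes $s_p\ln T+O(1)$ forced pulls of $i$ and $O(1)$ excess pulls. Her remaining pulls of $i$ in epoch $j$ occur at pooled counts below $(c_{p,i}+\epsilon)\ln2^{j+1}$, so there are $O(j)$ of them. For large $j$ there are none unless $N_i(2^j)<(\lambda_i-\epsilon)\ln2^j$. By Lemma~\ref{lem:lower}, their expected number is at most $\sum_jO(j2^{-\eta j})<\infty$.
\end{proof}

\subsection*{The Sign of a Test}
For regular policies $A$ and $B$, define
\begin{align*}
\alpha_A&=\sum_{i\neq1}\Delta_i\max\{s_A,c_{A,i}\},\\
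\beta_A&=\sum_{i\neq1}\Delta_i\Big(s_A+(c_{A,i}-s_A-s_B)_+\one\{c_{A,i}>c_{B,i}\}\Big),
\end{align*}
and define $\alpha_B$ and $\beta_B$ symmetrically. Theorem~\ref{thm:main} with $m=1$ shows that a safe regular policy has solo regret $\bar R_A^T=(\alpha_A+o(1))\ln T$. We say that there is a \emph{tie} if $c_{A,i}=c_{B,i}>s_A+s_B$ for some $i$.

\begin{corollary}\label{cor:sign}
Let $A$ and $B$ be safe and regular, with no tie. Then $R_A^T=(\beta_A+o(1))\ln T$ and $R_B^T=(\beta_B+o(1))\ln T$. For all large $T$, the test has the correct sign if $(\alpha_A-\alpha_B)(\beta_A-\beta_B)>0$ and the wrong sign if this product is negative.
\end{corollary}

\begin{proof}
If $\lambda_i=s_A+s_B$, then forced pulls account for all but $o(\ln T)$ of the expected total in Theorem~\ref{thm:main}. Otherwise exactly one player has demand $\lambda_i$. The theorem gives her opponent's count, and hers follows by subtraction.
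\end{proof}

With two arms, no forcing, and unequal demands, the sign is always correct. A third arm is enough to reverse it. Take Bernoulli arms with means $0.2$, $0.1$, and $0$. Let $A$ be UCB with bonus $\sqrt{(\ln t)/(2n)}$, which is the quadratic case with $v_i=1/4$. Let $B$ be entropic Thompson sampling with $v_i=2$. Both are calibrated on every Bernoulli bandit. The coefficients, rounded to two places, are as follows.
\[
\begin{array}{c|cc|cc}
&\Delta_2c_2&\Delta_3c_3&\text{alone }(\alpha)&\text{in the test }(\beta)\\\hline
A&5.00&2.50&7.50&2.50\\
B&5.45&1.79&7.24&5.45
\end{array}
\]
The worse policy appears to have less than half the regret of the better one.

With forcing, two arms suffice. Take Bernoulli arms with $\mu^*<1$ and gap $\Delta$. Let $A$ be UCB1, whose demand is $2/\Delta^2$. Let $B$ be entropic Thompson sampling with $v_i=1$ and forcing rate $s\in(1/\Delta^2,2/\Delta^2)$. Its demand is at most $1/(2\Delta^2)$ by Pinsker's inequality. Then
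\begin{equation}\label{eq:twoarm}
\beta_A=\frac2\Delta-s\Delta\ <\ \beta_B=\alpha_B=s\Delta\ <\ \alpha_A=\frac2\Delta.
\end{equation}

The next theorem measures how costly a wrong verdict can be. We say that a player \emph{wins} if she has strictly the smallest regret for all large $T$.

\begin{theorem}\label{thm:two}
Among safe regular policies, the following statements hold.
\begin{enumerate}
\item If $A$ wins against $B$, then $\alpha_A\leq2\alpha_B$, whether or not there is a tie. The factor $2$ cannot be reduced.
\item In a test with three players, the ratio of the winner's $\alpha$ to a loser's can be arbitrarily large.
\item On one four-armed bandit, there are three policies that win against one another cyclically. There is also an infinite sequence of policies in which each wins against its predecessor while $\alpha$ grows geometrically.
\end{enumerate}
\end{theorem}

\begin{proof}
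By Theorem~\ref{thm:main}, $\E[N_{B,i}^T]\leq(\max\{s_B,c_{B,i}\}+o(1))\ln T$, both when $c_{B,i}<\lambda_i$ and when $c_{B,i}=\lambda_i$. Also $\lambda_i\geq\max\{s_A,c_{A,i}\}$. So if $A$ wins,
\[
(\alpha_A-o(1))\ln T\leq R_A^T+R_B^T\leq2R_B^T\leq(2\alpha_B+o(1))\ln T.
\]
Letting $s$ decrease to $1/\Delta^2$ in~\eqref{eq:twoarm} shows that the factor is tight.

For the other parts, take unit-variance Gaussian arms with $\Delta_i=2$ for all $i\neq1$. Use quadratic Thompson sampling with $v_1=1$ and all $v_i\geq1$. Then $\Delta_ic_i=v_i$, and we identify a policy with $(v_2,\ldots,v_k)$. In a test among $(1,M)$, $(2,1)$, and $(1,M+1)$, the first has bounded regret and the others have logarithmic regret. The first has $\alpha=M+1$, while the second has $\alpha=3$.

Finally, fix $q\in[1,3/2)$, start from $(1,2,4)$, and iterate $(x,y,z)\mapsto q\cdot(z,x,y)$. In the first test the challenger $(4q,q,2q)$ has $\beta=4q$ and the incumbent has $\beta=6$. Every later test is a permuted and scaled copy of this one. Taking $q=1$ gives the cycle, and taking $q>1$ multiplies $\alpha$ by $q$ at each step.
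\end{proof}

Theorem~\ref{thm:main} needs only one safe player, so it also describes tests against a policy that explores too little.

\begin{corollary}\label{cor:gauss}
Let all rewards be Gaussian with variance $\sigma^2$. Let each of $A$ and $B$ be quadratic UCB or Thompson sampling, with parameters $v_A<v_B$ common to all arms and $v_B\geq\sigma^2$. We allow $v_A=0$, meaning greedy. Then $R_A^T=O(1)$ and $R_B^T\sim\sum_{i\neq1}(2v_B/\Delta_i)\ln T$, so $A$ wins. The verdict is correct if and only if $v_A\geq\sigma^2$. If $v_A<\sigma^2$, then $\bar R_A^T\geq T^{1-v_A/\sigma^2-o(1)}$.
\end{corollary}

\begin{proof}
Given Theorem~\ref{thm:main}, only the last bound needs proof. Write $A$'s scores as $u+Z_{i,t}\sqrt{v_A/n}$, where the $Z_{i,t}$ are independent standard normals for Thompson sampling and equal $\sqrt{2\ln t}$ otherwise. For a large constant $M$ and all large $T$, with probability at least $1/2$ we have $Z_{1,t}\leq\sqrt{2\ln T}$ for all $t\leq T$, as well as $\hat\mu_{i,n}\geq-M$ and $Z_{i,t}\geq-M\sqrt t$ for all $i\neq1$, $n$, and $t$. Fix $v'\in(v_A,\sigma^2)$. Independently of that event, $X_{1,1}\leq-\sqrt{2v'\ln T}$ with probability $T^{-v'/\sigma^2+o(1)}$.

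Suppose that both events occur and $A$ plays alone. As long as arm $1$ has been pulled only once, some other arm has count at least $t/(3k)$ and hence score at least $-M(1+\sqrt{3kv_A})$. The score of arm $1$ is at most $-(\sqrt{v'}-\sqrt{v_A})\sqrt{2\ln T}$, which is smaller for large $T$. So arm $1$ is not pulled again by round $T$. Letting $v'$ decrease to $v_A$ gives the bound.
\end{proof}

\section{Free Riding with Equal Demands}

Asymptotically optimal policies all have the same demands, so a test between two of them is a tie. We now analyze such a test. Rewards are Gaussian with variance $1$. Player $A$ uses Thompson sampling and player $B$ uses UCB with level $f(t)=\max\{1,\ln t+\gamma\ln\ln t\}$. Both use the quadratic divergence with $v_i=1$, without forcing. For every $\gamma$, each has solo regret asymptotic to the Lai--Robbins bound $\sum_{i\neq1}(2/\Delta_i)\ln T$, so the true difference between them is $o(\ln T)$.

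The answer involves Siegmund's function~\cite{Siegmund},
\[
\nu(\Delta)=\frac{2}{\Delta^2}\exp\bigg(-2\sum_{n\geq1}\frac{\tail(\Delta\sqrt n/2)}{n}\bigg).
\]

\begin{theorem}\label{thm:tie}
Let $i$ be a suboptimal arm. If $\gamma>-1/2$, then $\E[N_{B,i}^T]\sim(2/\Delta_i^2)\ln T$ and
\[
\E[N_{A,i}^T]=
\begin{cases}
\dfrac{\nu(\Delta_i)+o(1)}{(1-2\gamma)\sqrt\pi}\,(\ln T)^{1/2-\gamma}&\text{if }|\gamma|<1/2,\\[2ex]
\dfrac{\nu(\Delta_i)+o(1)}{2\sqrt\pi}\,\ln\ln T&\text{if }\gamma=1/2,\\[2ex]
O(1)&\text{if }\gamma>1/2.
\end{cases}
\]
If $\gamma<-1/2$, then $\E[N_{A,i}^T]\sim(2/\Delta_i^2)\ln T$ and $\E[N_{B,i}^T]=o(\ln T)$.
\end{theorem}

Informally, each new sample of arm $i$ is the outcome of a race. UCB takes the sample when a deadline arrives, and Thompson sampling has a small chance of taking it in every round before then. Both the deadline and the chance are governed by the evidence against the arm, which is locally a random walk. We study that walk first.

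Fix $i$, and write $\Delta=\Delta_i$ and $I=\Delta^2/2$. Define
\[
z_n=\sqrt n\,(\mu^*-\hat\mu_{i,n}),\qquad\bar z_n=\max_{1\leq r\leq n}z_r.
\]
Let $V_0=0,V_1,V_2,\ldots$ be a random walk with $\mathcal N(I,\Delta^2)$ steps, and let $V_{\min}=\min_{j\geq1}V_j$.

\begin{lemma}\label{lem:walk}
The following statements hold.
\begin{enumerate}
\item For $1\leq j<n$, we have $\Pr\big(z_n-z_{n-j}\leq\Delta j/(4\sqrt n)\big)\leq e^{-\Delta^2j/32}$.
\item For fixed $J$, the vector $\big((z_n^2-z_{n-j}^2)/2\big)_{j\leq J}$ converges in distribution to $(V_j)_{j\leq J}$. Moreover, $(z_n^2-\bar z_{n-1}^2)/2$ converges in distribution to $V_{\min}$.
\item $\E[(1-e^{-V_{\min}})_+]=I\nu(\Delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $h=\sqrt n-\sqrt{n-j}\geq j/(2\sqrt n)$. The variable $z_n-z_{n-j}$ is Gaussian with mean $\Delta h$ and variance $2h/\sqrt n$. It is at most half its mean with probability at most $e^{-\Delta^2h\sqrt n/16}$, which proves part 1.

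Let $Y_n=\mu^*-X_{i,n}$ and $\Sigma_n=Y_1+\cdots+Y_n$. By the law of large numbers,
\[
\frac{z_n^2-z_{n-1}^2}{2}=\frac{Y_n\Sigma_{n-1}}{n}+\frac{Y_n^2}{2n}-\frac{\Sigma_{n-1}^2}{2n(n-1)}
\]
differs from $\Delta Y_n-I\sim\mathcal N(I,\Delta^2)$ by a term tending to zero in probability. This gives the first claim of part 2. By part 1 applied at $n-1$, the maximum $\bar z_{n-1}$ is attained at an index at least $n-J$, except with probability $\sum_{j\geq J}e^{-\Delta^2j/32}$. The values $z_{n-J},\ldots,z_n$ are positive with probability tending to $1$. Letting $n$ and then $J$ grow gives the second claim.

Part 3 is a classical calculation, which we include for completeness. Let $g_n=\E[\max_{0\leq j\leq n}e^{-V_j}]$. Since $\E[e^{-V_1}]=1$, we have $\E[\max_{1\leq j\leq n}e^{-V_j}]=g_{n-1}$. Hence
\[
g_n-g_{n-1}=\E\Big[\big(1-\max_{1\leq j\leq n}e^{-V_j}\big)_+\Big]\longrightarrow\E[(1-e^{-V_{\min}})_+].
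\]
A Gaussian integral gives $\E[\max\{1,e^{-V_n}\}]=2-2\tail(\Delta\sqrt n/2)$. By Lemma~\ref{lem:spitzer},
\[
(1-x)^2\sum_{n\geq0}g_nx^n=\exp\bigg(-2\sum_{n\geq1}\frac{x^n}{n}\,\tail(\Delta\sqrt n/2)\bigg).
\]
As $x\uparrow1$, the left side tends to $\lim(g_n-g_{n-1})$ by Abel's theorem, and the right side tends to $I\nu(\Delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tie}]
Both players are safe and regular with demand $1/I$ for arm $i$. By Theorem~\ref{thm:main}, their expected counts sum to $(1/I+o(1))\ln T$. It therefore suffices to prove the statement about $A$ when $\gamma>-1/2$ and the statement about $B$ when $\gamma<-1/2$.

Let $Z_{i',t}$ be the standard normal variable that $A$ uses for arm $i'$ in round $t$. When $N_i(t)=r$, the scores of $A$ and $B$ for arm $i$ are, respectively,
\begin{equation}\label{eq:scores}
\mu^*+\frac{Z_{i,t}-z_r}{\sqrt r}\qquad\text{and}\qquad\mu^*+\frac{\sqrt{2f(t)}-z_r}{\sqrt r}.
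\end{equation}
The function $\sqrt{2f(t)}$ is eventually increasing. Let $H(z)$ be its inverse for large $z$, so that $H(z)\sim e^{z^2/2}(z^2/2)^{-\gamma}$. Uniformly over $z=\Delta\sqrt n+O(n^{1/4})$, we have $H(z)=e^{In+o(n)}$ and
\begin{equation}\label{eq:w}
H(z\pm1/n)\sim H(z),\qquad\tail(z\pm1/n)\,H(z)\sim w_n:=\frac{(In)^{-\gamma-1/2}}{2\sqrt\pi}.
\end{equation}
Let $t_n$ be the first round with $N_i(t)\geq n$, which is almost surely finite by Lemma~\ref{lem:lower}. Then $D_n=t_{n+1}-t_n$ is the number of rounds with $N_i(t)=n$. Let $\xi_n\in\{0,1\}$ be the number of pulls of $i$ by $A$ in those rounds. Throughout, $n$ is large.

\medskip\noindent\emph{Step 1: A good event.}
Let $a_n=\lceil e^{In/2}\rceil$ and $b_n=\lfloor e^{2In}\rfloor$, and call $[a_n,b_n]$ the \emph{window}. Let $\mathcal E_n$ be the event that:
\begin{enumerate}
\item[(a)] $|z_r-\Delta\sqrt r|\leq n^{1/4}$ for all $r\leq n$;
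\item[(b)] $N_i(a_n)<0.9n$;
\item[(c)] there are at most $n^3$ pulls of suboptimal arms through round $b_n$;
\item[(d)] throughout the window, both scores for arm $1$ are within $n^{-2}$ of $\mu^*$.
\end{enumerate}
We claim that $\sum_n\Pr(\mathcal E_n^c)<\infty$. Condition (a) fails with probability at most $2ne^{-\sqrt n/2}$. With $\epsilon=1/(2I)$, the count $N_i(a_n)$ is at most $0.75n+O(1)$ plus the total number of $\epsilon$-excess pulls. That number is integrable by Lemma~\ref{lem:excess}, so the failure probabilities of (b) are summable. By Theorem~\ref{thm:main} and Markov's inequality, (c) fails with probability $O(n^{-2})$. Under (c), we have $N_1(t)\geq a_n$ throughout the window, so $B$'s bonus for arm $1$ is below $n^{-2}/2$. Then (d) can fail only if $|\hat\mu_{1,r}-\mu^*|>n^{-2}/2$ for some $r\geq a_n$, or $|Z_{1,t}|>\sqrt{a_n}\,n^{-2}/2$ for some $t\leq b_n$. This has probability $O(b_ne^{-a_n/(8n^4)})$, and the claim follows.

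On $\mathcal E_n$, consider a round $t$ in the window with $N_i(t)=r\leq n$. Since $1/(n\sqrt r)>n^{-2}$, the expressions~\eqref{eq:scores} give three facts.
\begin{enumerate}
\item[(F1)] If $\sqrt{2f(t)}>z_r+1/n$, then $B$ pulls a suboptimal arm.
\item[(F2)] If $B$ pulls $i$, then $\sqrt{2f(t)}\geq z_r-1/n$.
\item[(F3)] If $A$ pulls $i$, then $Z_{i,t}\geq z_r-1/n$.
\end{enumerate}
For $r\in\{n-1,n\}$, the $n^3+1$ rounds immediately after $H(\bar z_r+1/n)$ lie in the window. By (F1) and (c), they cannot all have $N_i(t)\leq r$. Thus, on $\mathcal E_n$,
\begin{equation}\label{eq:deadline}
t_{r+1}\leq H(\bar z_r+1/n)+n^3+1\qquad(r=n-1,n).
\end{equation}
Together with (b), this shows that all rounds with $0.9n\leq N_i(t)\leq n$ lie in the window. Using (F1) and (c) again, we obtain $D_n\leq H(z_n+1/n)+n^3\leq2H(z_n)$ on $\mathcal E_n$.

\medskip\noindent\emph{Step 2: The probability that $A$ takes the next sample.}
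Let $U_n=\min\{D_n/H(z_n),2\}$ when (a) holds, and let $U_n=0$ otherwise. On $\mathcal E_n$, if $\xi_n=1$, then $Z_{i,t}\geq z_n-1/n$ in one of the first $\lfloor2H(z_n)\rfloor$ rounds with count $n$. Whether $t$ is such a round is determined by the table and the past, and $Z_{i,t}$ is independent of these. By~\eqref{eq:w},
\begin{equation}\label{eq:xiupper}
\E[\xi_n]\leq\Pr(\mathcal E_n^c)+(1+o(1))\,w_n\E[U_n].
\end{equation}

Call a round $t>k$ \emph{clear} if all of $A$'s scores for arms other than $i$ are at most $\mu^*+n^{-2}$. For $r\leq n$, let $D'_r$ be the number of clear rounds with count $r$. In such a round $A$ pulls $i$ whenever $Z_{i,t}>z_r+1/n$, and she can do so only once at each count. Since $Z_{i,t}$ is also independent of her other scores,
\begin{equation}\label{eq:clear}
\tail(z_r+1/n)\,\E[D'_r\mid\text{table}]\leq\E[\xi_r\mid\text{table}]\leq1.
\end{equation}
On $\mathcal E_n$, she pulls a suboptimal arm in every round of the window that is not clear, so there are at most $n^3$ such rounds. Hence $D'_n\geq D_n-n^3$ on $\mathcal E_n$, and~\eqref{eq:w} and~\eqref{eq:clear} give
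\begin{equation}\label{eq:xilower}
\E[\xi_n]\geq w_n\big(\E[U_n]-o(1)\big).
\end{equation}

\medskip\noindent\emph{Step 3: The case $\gamma>-1/2$.}
Here $w_n\to0$, so $\E[\xi_n]\to0$ by~\eqref{eq:xiupper}. Fix $J$. With probability tending to $1$, the event $\mathcal E_n$ holds and $\xi_r=0$ for $n-J-1\leq r\leq n$. The pooled count can skip a value only when both players pull $i$. So the count visits each $r\in[n-J,n]$ and leaves it through a pull by $B$. By (F2),
\[
t_{r+1}\geq H(z_r-1/n)\qquad(n-J\leq r\leq n).
\]
By Lemma~\ref{lem:walk}(1), the maxima $\bar z_{n-1}$ and $\bar z_n$ are attained in this range, except with a probability that tends to zero as $J$ grows, uniformly in $n$. Combining this with~\eqref{eq:deadline}, we find that $t_n/H(\bar z_{n-1})$ and $t_{n+1}/H(\bar z_n)$ both tend to $1$ in probability.

By Lemma~\ref{lem:walk}(2), $H(\bar z_{n-1})/H(z_n)$ converges in distribution to $e^{-V_{\min}}$. Therefore $U_n$ converges in distribution to
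\[
\max\{1,e^{-V_{\min}}\}-e^{-V_{\min}}=(1-e^{-V_{\min}})_+.
\]
Since $0\leq U_n\leq2$, Lemma~\ref{lem:walk}(3) gives $\E[U_n]\to I\nu(\Delta)$. By~\eqref{eq:xiupper} and~\eqref{eq:xilower},
\begin{equation}\label{eq:xi}
\E[\xi_n]=(I\nu(\Delta)+o(1))\,w_n+O(\Pr(\mathcal E_n^c)).
\end{equation}

It remains to pass from counts to rounds. For $0<\epsilon<1/I$, Lemma~\ref{lem:lower} gives the first inequality below and Lemma~\ref{lem:excess} gives the second:
\[
\sum_{n<(1/I-\epsilon)\ln T}\E[\xi_n]-o(1)\ \leq\ \E[N_{A,i}^T]\ \leq\sum_{n\leq(1/I+\epsilon)\ln T}\E[\xi_n]+O(1).
\]
The last term of~\eqref{eq:xi} is summable. As $x\to\infty$, the sum $\sum_{n\leq x/I}Iw_n$ is asymptotic to $x^{1/2-\gamma}/((1-2\gamma)\sqrt\pi)$ if $\gamma<1/2$ and to $(\ln x)/(2\sqrt\pi)$ if $\gamma=1/2$. It is bounded if $\gamma>1/2$. Letting $\epsilon$ tend to zero proves all three cases.

\medskip\noindent\emph{Step 4: The case $\gamma<-1/2$.}
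Now $w_n\to\infty$. Let $P_n=\tail(z_n+1/n)$. We first show that
\[
Q_n=\sum_{j=0}^{n-1}\frac{P_n}{\tail(z_{n-j}+1/n)}
\]
is bounded in probability. For fixed $J$, the terms with $j<J$ are bounded in probability by Lemma~\ref{lem:walk}(2). Except with probability $o(1)+\sum_{j\geq J}e^{-\Delta^2j/32}$, we have $z_n\geq3\Delta\sqrt n/4$ and $z_{n-j}\leq z_n-\Delta j/(4\sqrt n)$ for all $j\geq J$. The derivative of $-\ln\tail$ at $z$ is at least $z$, and $z_n-\Delta j/(4\sqrt n)\geq\Delta\sqrt n/2$. So each term with $j\geq J$ is then at most $e^{-\Delta^2j/8}$, which proves that $Q_n$ is bounded in probability.

On $\mathcal E_n$ we have $t_{n+1}\leq a_n+n^3+\sum_{r\leq n}D'_r$ and $(a_n+n^3)P_n=o(1)$. By~\eqref{eq:clear} and Markov's inequality conditional on the table, $t_{n+1}P_n$ is bounded in probability. If $B$ pulls $i$ at count $n$ and $\mathcal E_n$ holds, however, then (F2) gives
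\[
t_{n+1}P_n\geq H(z_n-1/n)P_n\sim w_n\to\infty.
\]
The probability that $B$ pulls $i$ at count $n$ therefore tends to zero. Summing over $n\leq(1/I+1)\ln T$ and applying Lemma~\ref{lem:excess} gives $\E[N_{B,i}^T]=o(\ln T)$.
\end{proof}

\section{Conclusion}
We have shown that an A/B test on shared data charges the exploration of each arm to the policy that demands the most of it. Apart from ties, this determines the leading term of the expected outcome for the standard bandit policies. A single test between two safe policies errs by at most a factor of two, but repeated tests can lead to arbitrarily bad policies. Between Gaussian Thompson sampling and UCB, a term of order $\ln\ln t$ in the confidence level decides who bears essentially all of the regret.

Some cases remain open. We have not determined the division at the boundary $\gamma=-1/2$, or for other tied pairs such as Beta Thompson sampling and KL-UCB, where Theorem~\ref{thm:main} gives only the total. Our results are also asymptotic statements about expectations, and they do not address the statistical power of a test of finite length. Finally, in linear contextual bandits samples of one arm can substitute for samples of another, and it would be useful to know what takes the place of the largest demand there.

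\end{document}
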